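# The Memory Needed for Mean-Variance Optimization in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy that trades off the mean and the variance of the cumulative reward in a finite horizon Markov decision process must keep track of past rewards. We determine, up to absolute constants, what is lost when it has only $m$ memory states. For horizon $T$ and rewards bounded by $K$, the worst-case increase in variance at a given mean is of order $K^2\min\{T^2/m,\ T^3/m^2\}$. The lower bound holds for two-state processes, for randomized policies, and with no constraint on the mean. It implies that, for integer rewards, the state augmentation used by Mannor and Tsitsiklis can be compressed by at most a constant factor. The matching upper bound comes from a pruned dynamic programming recursion whose errors do not accumulate with the number of stages.

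**keywords:** Markov processes; dynamic programming; finite memory; variance; lower bounds.

## I. Introduction

To maximize the expected cumulative reward in a Markov decision process (MDP), it is enough to know the time and the current state. This fails once the variance also matters. Mannor and Tsitsiklis (2011) showed that access to the reward accumulated so far can strictly improve the mean-variance tradeoff, and that a randomized policy needs nothing else from the past. Their algorithms therefore append the accumulated reward to the state.

The appended variable is large. With horizon $T$ and integer rewards bounded by $K$, it takes up to $2KT+1$ values. For general rewards, their discretization uses on the order of $K^2T^3/\epsilon$ values to reach accuracy $\epsilon$. They also sketch a set-valued recursion that works with polygons having few extreme points. It is natural to ask how much smaller these objects can be made, if the past may be summarized in any way at all.

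We answer this question. Let $\Delta(T,K,m)$ be the largest increase in variance, at a given mean, that can result from restricting a policy to $m$ memory states. The time and the current state are available free of charge. We prove that, for all $T\ge5$ and $m\ge1$,

$$
\Delta(T,K,m)=\Theta\Big(K^2\min\Big\{\frac{T^2}{m},\ \frac{T^3}{m^2}\Big\}\Big),\tag{1}
$$

with absolute constants. Equivalently, for $0<\epsilon\le K^2T^2$, the number of memory states that is necessary and sufficient to guarantee a loss of at most $\epsilon$ is of order

$$
\min\Big\{\frac{K^2T^2}{\epsilon},\ \frac{KT^{3/2}}{\sqrt\epsilon}\Big\}.
$$

Thus the discretized state can be reduced by a factor of order $T$ or more, while matching the mean exactly. The exact augmentation for integer rewards, in contrast, is essentially optimal. There are MDPs in which $2KT+1$ memory states give zero variance, while $KT/144$ states leave a variance of order $T$. None of these bounds relies on a complexity assumption.

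Memory requirements have been studied for related criteria. For the variance of the long-run average reward, two memory states suffice (Brázdil, Chatterjee, Forejt, & Kučera, 2013). For variance-penalized total rewards, the optimal policies of Piribauer, Sankur, and Baier (2022) and of Xia and Yu (2025) record the accumulated reward. Chatterjee and Ibsen-Jensen (2012) bound the memory needed to keep time in a finite horizon problem, a resource that we do not charge for. We know of no earlier quantitative lower bound for the problem studied here.

The closest lower bounds concern data streams. Braverman, Garg, and Woodruff (2020) showed that $\Omega(\log n)$ bits are needed to approximate the majority of $n$ random bits. Like them, we measure progress by the conditional variance of the sum. Braverman, Garg, and Zamir (2021) located the coin bias below which polynomially many states are needed, and Nelson and Yu (2022) determined the number of bits needed for approximate counting up to a constant factor. For (1) we need the number of *states* up to a constant factor. We obtain it from a coupling argument, with a potential that is a weak transport cost in the sense of Gozlan, Roberto, Samson, and Tetali (2017).

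The main difficulty in the upper bound is the case $m\ll T$. Randomized rounding, in the spirit of Morris (1978), tracks the accumulated reward with mean square error $O(K^2T^2/m)$. However, this error is correlated with later actions, and the direct estimate of the loss is only $O(K^2T^2/\sqrt m)$. We instead construct a nonlinear averaging operator that is nearly compatible with the Bellman recursion, together with a way of simplifying a value function that leaves its average exactly unchanged.

Section II sets up the model. Section III proves the lower bound and Section IV the upper bound. Section V applies both to set-valued dynamic programming, and Section VI lists some open questions.

## II. The Model

We use the finite horizon model of Mannor and Tsitsiklis (2011), and add a bound on the memory of the policy.

### A. Markov Decision Processes

An MDP $\mathcal M$ has a horizon $T$, finite sets of states and actions, an initial state $s_0$, and a finite set of rational rewards in $[-K,K]$, where $K>0$ is rational. At stage $t=0,\ldots,T-1$, an action $A_t$ is chosen at the current state $S_t$. The reward $R_t$ and the next state $S_{t+1}$ are then drawn independently, from $g_t(\cdot\mid S_t,A_t)$ and $p_t(\cdot\mid S_t,A_t)$. We write $W_t=R_0+\cdots+R_{t-1}$.

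### B. Policies

Let $\Pi_{h,u}$ be the class of all randomized history-based policies. A policy belongs to the subclass $\Pi_m$ if it can be implemented with a memory $Z_t\in\{1,\ldots,m\}$ as follows:

(a) $Z_0$ is drawn from a fixed distribution;

(b) $A_t$ is drawn from a distribution determined by $(t,S_t,Z_t)$;

(c) $Z_{t+1}$ is drawn from a distribution determined by $(t,S_t,Z_t,A_t,R_t,S_{t+1})$.

Each draw uses fresh randomness, and the distributions may depend on $\mathcal M$ in any way. The policy is *deterministic* if they are all point masses. The class $\Pi_1$ consists of the randomized Markov policies.

### C. Performance Criteria

Let $J_\pi=\mathbb E_\pi[W_T]$, $Q_\pi=\mathbb E_\pi[W_T^2]$, and $V_\pi=Q_\pi-J_\pi^2$. The loss due to limited memory is

$$
L(\mathcal M,m)=\sup_{\pi\in\Pi_{h,u}}\ \inf\big\{V_{\pi'}-V_\pi:\ \pi'\in\Pi_m,\ J_{\pi'}=J_\pi\big\}.
$$

We let $\Delta(T,K,m)$ be the supremum of $L(\mathcal M,m)$ over all MDPs with horizon $T$ and reward bound $K$.

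For every policy, there is a randomized Markov policy with the same distribution of $(S_t,A_t)$ at each $t$, and hence the same mean (Puterman, 1994, Theorem 5.5.1). The infimum above is therefore over a nonempty set, and

$$
L(\mathcal M,m)\le K^2T^2.\tag{2}
$$

The same fact, applied to the state $(S_t,W_t)$, gives $L(\mathcal M,2KT+1)=0$ when $K$ and the rewards are integers (Mannor & Tsitsiklis, 2011, Theorems 5 and 6).

## III. Lower Bounds

We first study an estimation problem and then embed it in an MDP.

### A. A Small Memory Cannot Count

Let $Y$ be uniform on $\{0,\ldots,N-1\}$. Let $\xi_1,\ldots,\xi_n$ be uniform on $\{-\frac12,\frac12\}$, independent of each other and of $Y$, and put $Y_i=Y+\xi_1+\cdots+\xi_i$.

An *$m$-state counter* is a sequence $Z_0,\ldots,Z_n$ with values in $\{1,\ldots,m\}$, where $Z_0$ is a function of $Y$ and fresh randomness, and $Z_i$ is a function of $(i,Z_{i-1},\xi_i)$ and fresh randomness.

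The $n$ increments have total variance $n/4$. The next result says that if $m$ is small compared with $N$, the final error is nearly this large, at least.

**Proposition 1.** *Every $m$-state counter satisfies*

$$
\mathbb E\big[\operatorname{Var}(Y_n\mid Z_n)\big]\ \ge\ \frac n4\Big(1-\frac{8m}N\Big).
$$

**Proof.** Let $X_i=\mathbb E[Y_i\mid Z_i]$, regarded as a fixed function of $Z_i$, and let $e_i=\mathbb E[(Y_i-X_i)^2]$. Given $Z_{i-1}$, the pair $(\xi_i,Z_i)$ is independent of $Y_{i-1}$. Thus $\mathbb E[Y_i\mid Z_{i-1},\xi_i,Z_i]=X_{i-1}+\xi_i$. By the tower property and orthogonality,

$$
\mathbb E[X_{i-1}+\xi_i\mid Z_i]=X_i,\qquad
\mathbb E[(X_{i-1}+\xi_i-X_i)^2]=e_i-e_{i-1}.\tag{3}
$$

These identities remain valid on any probability space where $(Z_{i-1},\xi_i,Z_i)$ has its original distribution.

Define

$$
\Psi_i=\min\Big\{\mathbb E\big[(X_i-\mathbb E[U\mid Z_i])^2\big]+\tfrac12\,\mathbb E\big[\operatorname{Var}(U\mid Z_i)\big]\Big\},
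$$

where the minimum is over all couplings of $Z_i$ with a variable $U$ uniform on $\{0,\ldots,N-1\}$. The choice $U=Y$ gives $\Psi_0\le e_0/2$. We will show that

$$
\Psi_i\le\Psi_{i-1}+(e_i-e_{i-1})-\frac14\Big(1-\frac{8m}N\Big).\tag{4}
$$

Since $\Psi_n\ge0$, summing (4) proves the proposition.

Take a coupling $(U,Z_{i-1})$ that attains $\Psi_{i-1}$, and let $\bar U=\mathbb E[U\mid Z_{i-1}]$. Call $z$ *heavy* if $\mathbb P(Z_{i-1}=z)\ge4/N$. Let $H$ be the indicator that $Z_{i-1}$ is heavy, so that $\mathbb E[H]\ge1-4m/N$. We construct a new $\xi_i$, uniform on $\{-\frac12,\frac12\}$ and independent of $Z_{i-1}$, such that

$$
\mathbb E[U\mid Z_{i-1},\xi_i]=\bar U+2H\xi_i.\tag{5}
$$

At a state that is not heavy, we draw $\xi_i$ independently of $U$.

At a heavy state, every integer has conditional probability at most $1/4$ of being the value of $U$. Write $U=F^{-1}(\omega)$, where $F^{-1}$ is the conditional quantile function and $\omega$ is uniform on $(0,1)$. Two consecutive integers carry probability at most $1/2$, so $F^{-1}(\omega+\frac12)\ge F^{-1}(\omega)+2$ for $\omega<\frac12$. The means of $U$ on $\{\omega>\frac12\}$ and on $\{\omega<\frac12\}$ therefore differ by some $\rho\ge2$. With probability $2/\rho$, set $\xi_i=\frac12\operatorname{sign}(\omega-\frac12)$, and otherwise draw $\xi_i$ independently. This gives (5).

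Now generate $Z_i$ from $(Z_{i-1},\xi_i)$ by the rule of the counter. The triple $(Z_{i-1},\xi_i,Z_i)$ has its original distribution. The conditional mean of $U$ given this triple is $\tilde U=\bar U+2H\xi_i$. Put $\tilde X=X_{i-1}+\xi_i$. Since $\tilde X-\tilde U=X_{i-1}-\bar U+(1-2H)\xi_i$, orthogonality gives

$$
\mathbb E[(\tilde X-\tilde U)^2]+\tfrac12\mathbb E[(U-\tilde U)^2]
=\Psi_{i-1}+\tfrac14-\tfrac12\mathbb E[H]
\le\Psi_{i-1}-\frac14\Big(1-\frac{8m}N\Big).\tag{6}
$$

Finally, let $\zeta=\tilde X-X_i$ and $\zeta'=\tilde U-\mathbb E[U\mid Z_i]$. Both have conditional mean zero given $Z_i$. By orthogonality again, the cost of the coupling $(U,Z_i)$ equals the left-hand side of (6) plus

$$
\mathbb E\big[\tfrac12\zeta'^2-(\zeta-\zeta')^2\big]
=\mathbb E\big[\zeta^2-\tfrac12(\zeta'-2\zeta)^2\big]\le\mathbb E[\zeta^2].
$$

By (3), $\mathbb E[\zeta^2]=e_i-e_{i-1}$. This proves (4). **q.e.d.**

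### B. Memory Improves Performance

Our MDP generates the sum $Y_n$ and then lets the decision maker compensate for it. The compensation step follows the two-stage example of Mannor and Tsitsiklis (2011, Theorem 2).

**Proposition 2.** *Let $n,b,k$ be positive integers with $b=1$ or $k=1$, and let $T\ge5nb$. There is a two-state MDP with horizon $T$ and rewards in $\{0,\ldots,k\}$ such that:*

*(a) some policy has zero variance;*

*(b) if $16m\le nk$, every $\pi\in\Pi_m$ has $V_\pi\ge nb^2/8$.*

**Proof.** The states are *on* and *off*, and the initial state is off. The actions are $0,\ldots,k$. There are three phases, and actions have no effect in the first two. Rewards not specified below are zero.

The first phase ends at time $t_0=nb$. The reward $R_0$ is uniform on $\{0,\ldots,k-1\}$. The process is on at times $1,\ldots,bI$, where $I$ is uniform on $\{0,\ldots,n-1\}$, and then stays off through time $t_0$. These dynamics are Markov: given $I\ge i$, the process is on at time $ib+1$ with probability $(n-1-i)/(n-i)$. Each stage spent on pays $k$. Since $b=1$ or $R_0=0$, we have $W_{t_0}=bY$, where $Y=kI+R_0$ is uniform on $\{0,\ldots,nk-1\}$.

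The second phase consists of $n$ blocks, separated by the times $t_i=t_0+i(b+1)$. The process is off at each $t_i$. A fair coin decides whether it is on or off throughout the $b$ stages strictly between $t_{i-1}$ and $t_i$. Each stage spent on pays $1$. In the notation of Proposition 1, with $N=nk$, we obtain

$$
W_{t_n}=b\,(Y_n+n/2)\in\{0,\ldots,2nbk\}.
$$

In the third phase, the process stays off and action $a$ pays $a$. Since $t_n\le3nb$, this phase has at least $2nb$ stages. A policy that knows $W_t$ can bring the total to exactly $2nbk$, which proves (a).

Under a policy in $\Pi_m$, the sequence $Z_{t_0},\ldots,Z_{t_n}$ is an $m$-state counter. The state at time $t_n$ is deterministic, so $W_T-W_{t_n}$ and $W_{t_n}$ are conditionally independent given $Z_{t_n}$. Hence

$$
V_\pi\ge\mathbb E[\operatorname{Var}(W_T\mid Z_{t_n})]
\ge\mathbb E[\operatorname{Var}(W_{t_n}\mid Z_{t_n})]
\ge\frac{nb^2}4\Big(1-\frac{8m}{nk}\Big),
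$$

which proves (b). **q.e.d.**

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for all $T\ge5$, $K>0$, and $m\ge1$.*

*(a) There is a two-state MDP with horizon $T$ and rewards in $[0,K]$ in which some policy has zero variance, while every $\pi\in\Pi_m$ satisfies*

$$
V_\pi\ge cK^2\min\{T^2/m,\ T^3/m^2\}.
$$

*In particular, $\Delta(T,K,m)$ obeys the same lower bound.*

*(b) If $K$ is an integer and $m\le KT/144$, the rewards can be taken to be integers.*

**Proof.** Let $\tau=\lfloor T/5\rfloor\ge T/9$. We apply Proposition 2 and rescale the rewards.

If $16m\le\tau$, take $n=16m$, $k=1$, and $b=\lfloor\tau/n\rfloor\ge\tau/(2n)$. After multiplying the rewards by $K$, the variance is at least $K^2\tau^2/(512m)$. The rewards are $0$ and $K$, so (b) also holds in this case.

If $16m>\tau$, take $n=\tau$, $b=1$, and $k=\lceil16m/\tau\rceil\le32m/\tau$. After multiplying the rewards by $K/k$, the variance is at least $K^2\tau^3/(2^{13}m^2)$. Under the assumptions of (b), we have $k\le K$. We can then multiply by the integer $\lfloor K/k\rfloor\ge K/(2k)$ instead, losing a factor of at most four. **q.e.d.**

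Throughout the range in part (b), the lower bound is at least a constant times $T$. So a constant-factor compression of the augmented state can raise the smallest attainable variance from zero to order $T$.

## IV. Approximation Algorithms

In this section we construct policies that match Theorem 1. We replace each reward $r$ by $(r+K)/(2KT)$, which divides all variances by $4K^2T^2$. Until Theorem 2, the rewards thus lie in $[0,1/T]$, and $W_t\in[0,1]$.

### A. Pruned Dynamic Programming

We begin with the familiar passage to criteria that are linear in $(J_\pi,Q_\pi)$; see Li and Ng (2000) or Xia and Yu (2025). Say that $m$ states are *$\epsilon$-sufficient* if, for every $\beta\in\mathbb R$, there is a deterministic $\pi'\in\Pi_m$ with

$$
\tfrac12Q_{\pi'}+\beta J_{\pi'}\le\tfrac12Q_\pi+\beta J_\pi+\epsilon
\qquad\text{for all }\pi\in\Pi_{h,u}.
$$

**Proposition 3.** *If $m$ states are $\epsilon$-sufficient, then $L(\mathcal M,2m)\le2\epsilon$.*

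**Proof.** Let $\mathcal C$ be the convex hull of the finitely many pairs $(J,Q)$ attained by deterministic policies in $\Pi_m$. Let $\hat q(\lambda)=\min\{q:(\lambda,q)\in\mathcal C\}$, with value $+\infty$ if the set is empty. By linear programming duality,

$$
\tfrac12\hat q(\lambda)=\sup_{\beta}\Big\{\min_{(\lambda',q)\in\mathcal C}\big(\tfrac12q+\beta\lambda'\big)-\beta\lambda\Big\}.
$$

Hence $\hat q(J_\pi)\le Q_\pi+2\epsilon$ for every $\pi$. The point $(J_\pi,\hat q(J_\pi))$ is on the boundary of the polygon $\mathcal C$, so it is a convex combination of at most two vertices. Choose between the two corresponding policies at time zero, and remember the choice. This takes $2m$ states and gives mean $J_\pi$ and variance at most $V_\pi+2\epsilon$. **q.e.d.**

Let $\mathcal F$ be the class of functions on $\mathbb R$ that are given as the minimum of a finite list of lines with slopes in $[0,1]$. A line is *active* at $w$ if it attains the minimum there. A *pruning* of $f\in\mathcal F$ is the minimum $\hat f$ of a nonempty sublist, so that $\hat f\ge f$.

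Fix $\beta$. Starting from $\hat f_T(s,\cdot)=0$, define

$$
f_t(s,w)=\min_a\ \mathbb E\Big[\tfrac12R_t^2+(w+\beta)R_t+\hat f_{t+1}(S_{t+1},w+R_t)\ \Big|\ S_t=s,\ A_t=a\Big],\tag{7}
$$

and let $\hat f_t(s,\cdot)$ be a pruning of $f_t(s,\cdot)$ with at most $m$ lines. Here a line of $f_t(s,\cdot)$ is specified by an action and, for each outcome $(r,s')$, a line of $\hat f_{t+1}(s',\cdot)$. By induction, the slopes lie in $[0,(T-t)/T]$.

As in the theory of partially observed MDPs (Smallwood & Sondik, 1973; Pineau, Gordon, & Thrun, 2003), these lists define a deterministic policy in $\Pi_m$. The memory holds the index of a line of $\hat f_t(S_t,\cdot)$, and that line prescribes the action and the next line. Backward induction shows that each line is the function

$$
w\mapsto\mathbb E\big[\tfrac12G^2+(w+\beta)G\big],
$$

where $G$ is the reward still to be collected when the policy continues from that line. Starting from a line of $\hat f_0(s_0,\cdot)$ that is active at zero, we get a policy $\pi'$ with

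$$
\tfrac12Q_{\pi'}+\beta J_{\pi'}=\hat f_0(s_0,0).\tag{8}
$$

To compare it with other policies, we will use the identity

$$
\sum_{t=0}^{T-1}\Big(\tfrac12R_t^2+(W_t+\beta)R_t\Big)=\tfrac12W_T^2+\beta W_T.\tag{9}
$$

It remains to decide how to prune.

### B. Large Memory

When $m\ge T$, it is enough to apply the classical quadratic rate for approximating a concave function (e.g., Rote, 1992) at every stage.

**Proposition 4.** *For every positive integer $q$, $2q+1$ states are $(T/q^2)$-sufficient.*

**Proof.** Given $f\in\mathcal F$, choose an active line $\ell_w$ at each $w\in[0,1]$, and let $\sigma(w)$ be its slope. Since $\sigma$ is nonincreasing, the pair $(\lfloor qw\rfloor,\lfloor q\sigma(w)\rfloor)$ takes at most $2q+1$ values. Keep one line for each value.

If $w$ and $w'$ give the same pair, then $\ell_{w'}-\ell_w$ is nonpositive at $w'$, its slope is at most $1/q$ in absolute value, and $|w-w'|\le1/q$. Thus $\hat f\le f+q^{-2}$ on $[0,1]$.

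Use this pruning in (7). Under any policy $\pi$,

$$
\mathbb E_\pi[\hat f_t(S_t,W_t)]\le q^{-2}+\mathbb E_\pi\Big[\tfrac12R_t^2+(W_t+\beta)R_t+\hat f_{t+1}(S_{t+1},W_{t+1})\Big].
$$

Sum over $t$ and apply (8) and (9). **q.e.d.**

### C. Small Memory

When $m\ll T$, we cannot afford a separate error at every stage. We will instead follow a local average $\Phi f$ of the value function. Pruning will not change this average, and shifting the argument by a reward $r$ will cost only $O(r/m)$. Since the rewards sum to at most one, the total error will be $O(1/m)$.

Averaging a Bellman inequality is a standard device in numerical analysis (Krylov, 2000). Here the scale of the average has to adapt to the curvature of $f$, and we arrange this by taking a maximum over scales.

For $i\ge0$, let $h_i=8^{-i}$ and $\delta_i=16^{-i}$. Let $I_if$ be the piecewise linear interpolant of $f$ on the lattice $\delta_i\mathbb Z$, and put

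$$
P_if(w)=\frac1{2h_i}\int_{w-h_i}^{w+h_i}I_if(x)\,dx.
$$

Thus $P_if(w)$ is a convex combination of the values of $f$ on $\delta_i\mathbb Z\cap[w-2h_i,w+2h_i]$, and $P_i$ leaves lines unchanged. With $\eta=1/256$, define

$$
B_0=P_0,\qquad B_j=(1-\eta)P_j+\eta B_{j-1}.
$$

Finally, fix an integer $j_0\ge3$, let $\theta=16^{-j_0}$ and $c_j=\theta\,4^{-j}$, and set

$$
\Phi f(w)=\sup_{j\ge j_0}\big\{B_jf(w)+c_j\big\}.
$$

We record some estimates for fixed $f\in\mathcal F$ and $w$. Let $\kappa=-f''$, a nonnegative measure of total mass at most one. Define

$$
\gamma(h)=f(w)-\frac{f(w-h)+f(w+h)}2=\frac12\int(h-|y-w|)_+\,\kappa(dy),\qquad h\ge0.
$$

This function is convex and nondecreasing, and $\gamma(0)=0$. Write

$$
d_i=f(w)-P_if(w),\qquad D_j=f(w)-B_jf(w),\qquad \kappa_i=\kappa\big((w-2h_i,w+2h_i)\big).
$$

Then

$$
\gamma(h_i/2)\le d_i\le\gamma(2h_i)\le h_i\kappa_i.\tag{10}
$$

The first inequality follows from $I_if\le f$ and Jensen's inequality, which give $d_i\ge h_i^{-1}\int_0^{h_i}\gamma\ge\gamma(h_i/2)$. The second holds because $f$ lies above its chord on $[w-2h_i,w+2h_i]$. The third follows from the integral formula for $\gamma$. Consequently,

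$$
0\le D_j=\eta^jd_0+(1-\eta)\sum_{i=1}^j\eta^{j-i}d_i
\le\sum_{i=0}^j\eta^{j-i}h_i\kappa_i\le2\cdot8^{-j}.\tag{11}
$$

**Proposition 5.**

*(a) The operator $\Phi$ is monotone and convex, and $\Phi(f+\ell)=\Phi f+\ell$ for every line $\ell$.*

*(b) If $f\in\mathcal F$, then $f\le\Phi f\le f+\theta$.*

*(c) If $f\in\mathcal F$, $r\ge0$, and $f_r=f(\cdot+r)$, then $\Phi f_r(w)\le\Phi f(w+r)+257\,\theta r$ for all $w$.*

**Proof.** (a) Each $B_j$ is linear and monotone, and leaves lines unchanged.

(b) We have $\Phi f(w)-f(w)=\sup_{j\ge j_0}(c_j-D_j)\le\theta$. By (11), $c_j-D_j$ is positive for large $j$ and tends to zero. So the supremum is positive, and it is attained at an index with $D_j\le c_j$.

(c) In this part, $\kappa$, $\kappa_i$, $\gamma$, $d_i$, and $D_j$ refer to the function $f_r$ at the point $w$. The number $P_if(w+r)$ is obtained from the formula for $P_if_r(w)$ by moving the lattice to $\delta_i\mathbb Z-r$. We bound the effect of this move.

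Up to a line, $f_r(x)=-\int(x-y)_+\,\kappa(dy)$. The error at $x$ in interpolating $(\cdot-y)_+$ is

$$
\frac{(\min\{x,y\}-a)\,(a+\delta_i-\max\{x,y\})}{\delta_i}
$$

if $x$ and $y$ lie in a common lattice cell $[a,a+\delta_i]$, and is zero otherwise. As a function of the lattice offset, this error is continuous and 1-Lipschitz. It vanishes identically if $|x-y|\ge\delta_i$. Moving the lattice by $r$ therefore changes the interpolant of $f_r$ at $x$ by at most $r\,\kappa((x-\delta_i,x+\delta_i))$. Averaging over $x$ gives

$$
|P_if(w+r)-P_if_r(w)|\le r\,\frac{\delta_i}{h_i}\,\kappa_i.
$$

For $i=0$, the right-hand side is at most $r$. For $i\ge1$, the integral formula for $\gamma$ and (10) give

$$
h_i\kappa_i\le\gamma(4h_i)=\gamma(h_{i-1}/2)\le d_{i-1},
$$

so the right-hand side is at most $r4^id_{i-1}$. Combining these bounds with the weights in $B_j$, we obtain

$$
\begin{aligned}
|B_jf(w+r)-B_jf_r(w)|
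&\le r\Big(\eta^j+4^j(1-\eta)\sum_{i=1}^j\eta^{j-i}d_{i-1}\Big)\\
&\le r\big(\eta^j+4^jD_{j-1}\big)\ \le\ r\big(\eta^j+4^jD_j/\eta\big).
\end{aligned}
$$

Let $j$ attain $\Phi f_r(w)$. By the proof of (b), $4^jD_j\le\theta$. Also $\eta^j\le\theta$, because $j\ge j_0$. The last expression is thus at most $257\,\theta r$, which proves (c). **q.e.d.**

The next result shows that $O(1/\theta)$ lines are enough to reproduce $\Phi f$ exactly.

**Proposition 6.** *Every $f\in\mathcal F$ has a pruning $\hat f$ with at most $5200/\theta$ lines such that $\Phi\hat f=\Phi f$ on $[0,1]$.*

**Proof.** For $w\in[0,1]$, let $j(w)$ be the smallest $j\ge j_0$ with $D_j\le c_j/4$. It exists by (11). Let

$$
\Gamma=\bigcup_{w\in[0,1]}\ \bigcup_{i=0}^{j(w)}\big(\delta_i\mathbb Z\cap[w-2h_i,w+2h_i]\big).
$$

Keep one active line at each point of $\Gamma$. Then $\hat f\ge f$, with equality on $\Gamma$.

*The size of $\Gamma$.* The points contributed by indices $i\le j_0$ lie in $\theta\mathbb Z\cap[-2,3]$, so there are at most $6/\theta$ of them.

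For any other point $x\in\Gamma$, there are $w$ and $j$ with $j_0\le j<j(w)$, $x\in\delta_{j+1}\mathbb Z$, and $|x-w|\le2h_{j+1}$. At this $w$ we have $D_j>c_j/4$. Since $\sum_{k\ge0}2^{-k-1}=1$, (11) yields $i,k\ge0$ with $i+k=j$ and $\eta^kh_i\kappa_i>2^{-k-1}c_j/4$. Equivalently,

$$
\kappa\big((w-2h_i,w+2h_i)\big)>\frac\theta8\,32^k\,2^i.\tag{12}
$$

Assign $x$ to a set $\Gamma_k$, and call the interval in (12) its *witness*, of level $i$. Note that $x\in\delta_{i+k+1}\mathbb Z$ and $|x-w|\le h_i$.

Fix $k$. Since $\kappa$ has mass at most one, the levels of the witnesses are bounded. Go through the levels in decreasing order. At each level, select a maximal family of witnesses that are disjoint from one another and from those already selected. By (12), the levels $i'$ of the selected witnesses satisfy

$$
\sum_{\text{selected}}2^{i'}\le\frac8{32^k\theta}.
$$

Every witness of level $i$ meets a selected witness of some level $i'\ge i$. The corresponding point $x$ is then within $5h_i$ of the center of that selected witness. Each selected witness therefore accounts for at most

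$$
\sum_{i=0}^{i'}\Big(\frac{10h_i}{\delta_{i+k+1}}+1\Big)\le322\cdot16^k\,2^{i'}
$$

points. It follows that $|\Gamma_k|\le2576\cdot2^{-k}/\theta$. Summing over $k$ gives $|\Gamma|\le5200/\theta$.

*The average is preserved.* By monotonicity, $\Phi\hat f\ge\Phi f$. For the reverse inequality, fix $w\in[0,1]$ and let $j=j(w)$. If $i\le j$, then $B_i\hat f(w)=B_if(w)$, because only values on $\Gamma$ are involved.

To handle $i>j$, we bound $\hat f(w)-f(w)$. Let $w+u$ be a point of $\delta_j\mathbb Z$ with $|u|\le\delta_j/2$. It belongs to $\Gamma$; let $\ell$ be the line kept there. Subtract a line active at $w$ from both $f$ and $\ell$, so that $f\le0$ and $f(w)=0$. Then

$$
\ell(w)=2\ell(w+u)-\ell(w+2u)\le2f(w+u)-f(w+2u)\le-f(w+2u)\le2\gamma(\delta_j).
$$

Since $j\ge3$, we have $h_j/2\ge4\delta_j$. The convexity of $\gamma$, together with (10) and (11), now gives

$$
\hat f(w)-f(w)\le2\gamma(\delta_j)\le\tfrac12\gamma(h_j/2)\le\tfrac12d_j\le D_j.
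$$

For $i>j$, the concavity of $\hat f$ and the bound $D_j\le c_j/4$ imply

$$
B_i\hat f(w)+c_i\le\hat f(w)+\frac{c_j}4\le B_jf(w)+2D_j+\frac{c_j}4\le B_jf(w)+c_j.
$$

Hence $\Phi\hat f(w)\le\Phi f(w)$. **q.e.d.**

**Proposition 7.** *For every horizon $T$, $5200/\theta$ states are $258\,\theta$-sufficient.*

**Proof.** Use the pruning of Proposition 6 in (7). For every action $a$, the function $f_t(s,\cdot)$ is bounded above, on all of $\mathbb R$, by the expectation in (7). Apply $\Phi$ in the variable $w$. By Propositions 5(a), 5(c), and 6, for $w\in[0,1]$,

$$
\begin{aligned}
\Phi\hat f_t(s,w)&=\Phi f_t(s,w)\\
&\le\mathbb E\Big[\tfrac12R_t^2+(w+\beta)R_t+257\,\theta R_t+\Phi\hat f_{t+1}(S_{t+1},w+R_t)\ \Big|\ S_t=s,\ A_t=a\Big].
\end{aligned}
$$

Evaluate this at $(S_t,W_t,A_t)$ under an arbitrary policy $\pi$, take expectations, and sum over $t$. By Proposition 5(b), $\hat f_0\le\Phi\hat f_0$ and $\Phi\hat f_T\le\theta$. Using (9), we obtain

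$$
\hat f_0(s_0,0)\le\tfrac12Q_\pi+\beta J_\pi+257\,\theta J_\pi+\theta.
$$

Since $J_\pi\le1$, the result follows from (8). **q.e.d.**

We now return to rewards in $[-K,K]$.

**Theorem 2.** *There is an absolute constant $C$ such that every MDP with horizon $T$ and rewards in $[-K,K]$ satisfies, for all $m\ge1$,*

$$
L(\mathcal M,m)\le CK^2\min\{T^2/m,\ T^3/m^2\}.
$$

**Proof.** Combine Proposition 3 with Propositions 4 and 7, and undo the normalization. For all integers $q\ge1$ and $j_0\ge3$,

$$
L(\mathcal M,4q+2)\le\frac{8K^2T^3}{q^2},\qquad
L\big(\mathcal M,\,10400\cdot16^{j_0}\big)\le\frac{2064\,K^2T^2}{16^{j_0}}.
$$

The loss is nonincreasing in $m$. If $m\ge10400\cdot16^3$, take the largest $q$ and $j_0$ that $m$ allows. For smaller $m$, use (2) and enlarge $C$. **q.e.d.**

Theorems 1 and 2 together establish (1).

## V. Set-Valued Dynamic Programming

Mannor and Tsitsiklis (2011, Section VI-C) propose to propagate the set of achievable first and second moments backwards in time, replacing it at each stage by a simpler polygon. We show that, for inner approximations, the number of extreme points is the same resource as memory.

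Adding a constant $r$ to a random variable transforms its two moments by the affine map

$$
\sigma_r(\lambda,q)=(\lambda+r,\ q+2r\lambda+r^2).
$$

The sets for different values of the accumulated reward are therefore affine images of one another, and the exact recursion needs only one polygon for each time and state.

Call a family of nonempty convex polygons $\hat C_t(s)$ an *$m$-point inner approximation* if each has at most $m$ extreme points, $\hat C_T(s)=\{(0,0)\}$, and

$$
\hat C_t(s)\subseteq\operatorname{conv}\bigcup_a\ \sum_{s',r}p_t(s'\mid s,a)\,g_t(r\mid s,a)\,\sigma_r\big(\hat C_{t+1}(s')\big),\tag{13}
$$

where the sum is a Minkowski sum.

**Theorem 3.** *A pair $(\lambda,q)$ equals $(J_\pi,Q_\pi)$ for some $\pi\in\Pi_m$ if and only if it belongs to $\hat C_0(s_0)$ for some $m$-point inner approximation.*

**Proof.** Given $\pi\in\Pi_m$, let $\hat C_t(s)$ be the convex hull of the moment pairs of the remaining reward from $(t,s,z)$, for $z=1,\ldots,m$. Conditioning on one stage gives (13), and averaging over $Z_0$ gives $(J_\pi,Q_\pi)\in\hat C_0(s_0)$.

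Conversely, given an inner approximation, let $Z_t$ index an extreme point of $\hat C_t(S_t)$. By (13), this point is specified by a distribution over actions and, for each $(a,r,s')$, a point of $\hat C_{t+1}(s')$. Use the distribution to draw the action. Write the successor point as a convex combination of extreme points, and use the weights to draw $Z_{t+1}$. Since $\sigma_r$ is affine, backward induction shows that each extreme point is the moment pair of the remaining reward. A suitable distribution of $Z_0$ then realizes any point of $\hat C_0(s_0)$. **q.e.d.**

Consider rewards in $[0,1/T]$, with $T\ge5$, and an accuracy $0<\epsilon\le1$. By Theorems 1–3, the number of extreme points that an inner approximation needs, in the worst case, to reach a prescribed mean with variance within $\epsilon$ of optimal is

$$
\Theta\Big(\min\big\{1/\epsilon,\ \sqrt{T/\epsilon}\,\big\}\Big).
$$

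Here the polygons may depend on the prescribed mean. Allowing an error of $\epsilon/T$ at each stage leads to the second term, and is thus optimal for $T\le1/\epsilon$. For longer horizons, $O(1/\epsilon)$ extreme points suffice regardless of $T$, and this order cannot be reduced.

## VI. Conclusions

We have determined the worst-case tradeoff between memory and variance in finite horizon MDPs. The loss decays as $1/m$ until the number of memory states reaches the horizon, and as $1/m^2$ afterwards. For integer rewards, this law holds until $m$ is within a constant factor of $2KT+1$, where the loss vanishes. The lower bounds concern the size of policies and of inner approximations. They do not bound the running time of an algorithm that reports only an optimal value.

We made no attempt to optimize the constants, which are far apart. Three other questions remain open.

(a) Our hard instances have two states. What is the tradeoff for MDPs with a single state?

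(b) Our policies have a free clock. What is the tradeoff when the rules for acting and for updating the memory cannot depend on time?

(c) For vector rewards, with the trace of the covariance matrix in place of the variance, how does the required memory depend on the dimension?

## References

Braverman, M., Garg, S., & Woodruff, D. P. (2020). The coin problem with applications to data streams. In *Proceedings of FOCS*.

Braverman, M., Garg, S., & Zamir, O. (2021). Tight space complexity of the coin problem. In *Proceedings of FOCS*. ECCC TR21-083.

Brázdil, T., Chatterjee, K., Forejt, V., & Kučera, A. (2013). Trading performance for stability in Markov decision processes. In *Proceedings of LICS*. arXiv:1305.4103.

Chatterjee, K., & Ibsen-Jensen, R. (2012). Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617.

Gozlan, N., Roberto, C., Samson, P.-M., & Tetali, P. (2017). Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis, 273*.

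Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields, 117*.

Li, D., & Ng, W.-L. (2000). Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. *Mathematical Finance, 10*.

Mannor, S., & Tsitsiklis, J. N. (2011). Mean-variance optimization in Markov decision processes. arXiv:1104.5601.

Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM, 21*.

Nelson, J., & Yu, H. (2022). Optimal bounds for approximate counting. In *Proceedings of PODS*. arXiv:2010.02116.

Pineau, J., Gordon, G., & Thrun, S. (2003). Point-based value iteration: An anytime algorithm for POMDPs. In *Proceedings of IJCAI*.

Piribauer, J., Sankur, O., & Baier, C. (2022). The variance-penalized stochastic shortest path problem. In *Proceedings of ICALP*. arXiv:2204.12280.

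Puterman, M. L. (1994). *Markov decision processes: Discrete stochastic dynamic programming*. Wiley.

Rote, G. (1992). The convergence rate of the sandwich algorithm for approximating convex functions. *Computing, 48*.

Smallwood, R. D., & Sondik, E. J. (1973). The optimal control of partially observable Markov processes over a finite horizon. *Operations Research, 21*.

Xia, L., & Yu, Z. (2025). Mean-variance optimization and algorithm for finite-horizon Markov decision processes. arXiv:2507.22327.
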